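\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{span}

\title{A square-root law for the facet coefficients\\
of the Cayley polytope of Stanley's triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stanley's triangulation of the order polytope of a poset $P$ on $[d]$ has one simplex for each of the $e(P)$ linear extensions. The Cayley polytope of these simplices is the tightest linear model of a choice among them by indicator variables. Let $H(P)$ be the largest coefficient of a continuous variable in its facet-describing inequalities, written in coprime integers. Qu and Lee found the worst-case order of $H(P)$ for posets at a fixed distance from a chain. We estimate $H(P)$ for every individual poset: it equals $\sqrt{e(P)}$ up to a factor $2^{O(d)}$. For antichains this is the growth rate $d^{d/2}$ of H\aa stad and of Alon and V\~u. We also show that $H(P)\leq e(P)$ always, and that $H(P)\geq e(P)^c/4$, for an absolute constant $c>0$, if every element is incomparable with at least three others. With two in place of three, $H(P)$ can be as small as $O(\log e(P))$.
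\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P$ be a poset on $V:=[d]$ with linear extensions $\sigma^0,\ldots,\sigma^n$, and put $e(P):=n+1$. The simplices $\Delta_\sigma:=\{x\in[0,1]^d: x_{\sigma_1}\leq\cdots\leq x_{\sigma_d}\}$ of the linear extensions form Stanley's triangulation of the order polytope of $P$ (see \cite{Stanley}). We study their Cayley polytope and their Minkowski sum,
\[
\D:=\conv\bigl(\textstyle\bigcup_{k=0}^n(\Delta_{\sigma^k}\times\{\ee_k\})\bigr)\subset\R^{d+n},
\qquad M(P):=\sum_{k=0}^n\Delta_{\sigma^k}\subset\R^d,
\]
where $\ee_0:=0$. In disjunctive programming (see \cite{Balas}), $\D$ is the convex hull of the model in which indicator variables $z$ select a cell containing $x$. Such models underlie mixed-integer formulations of piecewise-linear functions (see \cite{LeeWilson}). By \cite[Proposition~3.1]{QL1}, the facets of $\D$ that do not come from the bounds on $z$ are described by
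\begin{equation}\label{eq:facet}
\alpha^\top x+\textstyle\sum_{k=1}^n\bigl(h_0(\alpha)-h_k(\alpha)\bigr)z_k\leq h_0(\alpha),
\end{equation}
where $h_k$ is the support function of the $k$-th cell and $\alpha$ ranges over the primitive integer facet normals of $M(P)$. The numerical complexity of $\D$ is therefore measured by
\[
H(P):=\max\bigl\{\lVert\alpha\rVert_\infty:\ \alpha\text{ a primitive facet normal of }M(P)\bigr\}.
\]

Qu and Lee \cite{QL1} related these normals to $\ell(P)$, the number of elements outside a longest chain. Building on \cite{EKM}, they proved that lifting the facets of the single simplices gives all inequalities \eqref{eq:facet} exactly when $\ell(P)\leq1$. For $\ell:=\ell(P)\geq1$ they obtained $H(P)\leq\delta_\ell\binom{d-1}{\ell-1}$, where $\delta_\ell$ is the largest zero-one determinant of order $\ell$. For fixed $\ell$, a chain with $\ell$ isolated elements attains the order $d^{\ell-1}$. At the other extreme, they showed in \cite{QL2} that for an antichain $H(P)$ is the largest facet coefficient of a $0/1$-polytope. This is $d^{d/2}2^{-O(d)}$ by the work of Alon and V\~u \cite{AlonVu}, which extends that of H\aa stad \cite{Hastad} on threshold gates. Sums of a bounded number of the simplices $\Delta_\sigma$ are treated in \cite{QL2,QL3}.

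These are extremal results, and they leave open how large the coefficients are for a given poset. The parameter $\ell(P)$ does not decide this. For example, a square grid and an antichain both have $\ell(P)=d-o(d)$, but we will see that $H(P)$ is about $d^{d/4}$ for the former, against $d^{d/2}$ for the latter.

\smallskip
\noindent\emph{Contributions.}
We show that the governing parameter is the number of cells. By Theorem~\ref{thm:sqrt}, \emph{every} poset satisfies
\begin{equation}\label{eq:main1}
2^{-12d}\sqrt{e(P)}\ \leq\ H(P)\ \leq\ 6^{d/2}\sqrt{e(P)}.
\end{equation}
Thus $H(P)=e(P)^{1/2+o(1)}$ whenever $e(P)^{1/d}\to\infty$. When $e(P)$ is at most exponential in $d$, \eqref{eq:main1} says little, and we prove a second estimate that does not involve $d$. By Theorem~\ref{thm:poly}, there is an absolute constant $c>0$ such that
\begin{equation}\label{eq:main2}
\tfrac14\,e(P)^c\ \leq\ H(P)\ \leq\ e(P)
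\end{equation}
whenever every element of $P$ is incomparable with at least three others. For these posets, the largest coefficient and the number of indicator variables are polynomially equivalent. The number three is best possible (Proposition~\ref{prop:two}). The upper bound in \eqref{eq:main2} needs no hypothesis, and it comes from a bound valid for all unimodular triangulations (Proposition~\ref{prop:linear}).

The link between $e(P)$ and systems of intervals that we use comes from work on sorting by Kahn and Kim \cite{KahnKim} and by Cardinal, Fiorini, Joret, Jungers, and Munro \cite{CFJJM}. From \cite{Hastad,AlonVu} we take the idea of turning a large determinant into a large ratio of coordinates through a triangular recurrence. The main new ingredient of \eqref{eq:main1} is a way to build such a recurrence inside an arbitrary poset (Lemmas~\ref{lem:split} and~\ref{lem:sweep}). It uses overlapping antichains at all scales simultaneously and loses only a constant factor per element.

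\smallskip
\noindent\emph{Outline.}
Section~\ref{sec:prelim} develops tools for forcing linear relations on facet normals. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:sqrt} proves \eqref{eq:main1}. Section~\ref{sec:few} proves \eqref{eq:main2}, shows that its hypothesis is sharp, and ends with open problems.

\smallskip
\noindent\emph{Notation.}
We write $\ee_S$ for the indicator vector of $S$, and we call $\alpha(S):=\alpha^\top\ee_S$ the \emph{value} of $S$. We abbreviate $\alpha(v):=\alpha_v$, $S+v:=S\cup\{v\}$, and $S-v:=S\setminus\{v\}$. Incomparability is written $u\parallel v$, and $P|_S$ is the subposet induced on $S$. An \emph{ideal} is a downward closed set. Logarithms have base two, and $\subset$ allows equality. We use the estimate $k^k/k!\leq3^{k-1}$ for $k\geq1$ without comment.

\section{Preliminaries}\label{sec:prelim}

\subsection{Lowest prefixes}
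A \emph{run} of a linear extension $\sigma$ is a set of consecutive entries, and a \emph{prefix} is an initial run, possibly empty. Fix $\alpha\in\R^d$. A prefix of $\sigma$ is \emph{lowest} if no prefix of $\sigma$ has smaller value. A set is \emph{exposed} if it is a lowest prefix of some linear extension. Two sets are \emph{tied} if they are lowest prefixes of the same linear extension. Put
\[
L(\alpha):=\{\gamma\in\R^d:\ \gamma(I)=\gamma(J)\text{ whenever $I$ and $J$ are tied}\}.
\]
The vertices of $\Delta_\sigma$ are the vectors $\ee_V-\ee_I$ for the prefixes $I$ of $\sigma$, and faces add under Minkowski sums. Hence $L(\alpha)$ is the orthogonal complement of the direction space of the face of $M(P)$ on which $\alpha$ is maximized. In particular, $\alpha\neq0$ is a facet normal if and only if $L(\alpha)=\R\alpha$; this is \cite[Lemma~2.5]{QL1}. Reversing the order of $P$ replaces $M(P)$ by a translate of $-M(P)$, so it preserves $H(P)$.

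\begin{lemma}\label{lem:ratio}
Let $\alpha\in\R^d$, $u,w\in\Z^d$, and $\kappa>0$. If $\alpha^\top u\neq0$ and $\gamma^\top w=\kappa\,\gamma^\top u$ for all $\gamma\in L(\alpha)$, then $H(P)\geq\kappa/\lVert w\rVert_1$.
\end{lemma}

\begin{proof}
The vector $\alpha$ is a nonnegative combination of the primitive normals of the facets that contain its maximizing face. These normals lie in $L(\alpha)$, and one of them, $\gamma$, has $\gamma^\top u\neq0$. Then $|\gamma^\top u|\geq1$, so $\lVert\gamma\rVert_\infty\lVert w\rVert_1\geq|\gamma^\top w|\geq\kappa$.
\end{proof}

\subsection{Neutral partitions}
A partition of $V$ is \emph{ordered} if its parts can be listed as $X_1,\ldots,X_k$ so that $u\in X_i$, $v\in X_j$, and $u\prec v$ imply $i\leq j$. Concatenating linear extensions of the parts then gives a linear extension of $P$. For example, disjoint runs of a linear extension and the remaining singletons form an ordered partition.

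A part $X$ is \emph{neutral} for $\alpha$ if $\alpha(X)=0$ and $P|_X$ has a linear extension whose prefixes all have nonnegative value. The phrases \emph{exposed in $X$} and \emph{tied in $X$} refer to the poset $P|_X$. The next lemma passes information between distant parts.

\begin{lemma}\label{lem:neutral}
Suppose that all parts of an ordered partition are neutral for $\alpha$, and let $\gamma\in L(\alpha)$.
\begin{enumerate}[label=(\alph*)]
\item $\gamma(X)=0$ for every part $X$.
\item If $S$ and $S'$ are tied in one part, or are exposed in different parts and satisfy $\alpha(S)=\alpha(S')$, then $\gamma(S)=\gamma(S')$.
\item If $S$ and $S'$ are subsets of two different parts that are antichains, and $\alpha(S)=\varepsilon\alpha(S')$ with $\varepsilon\in\{-1,1\}$, then $\gamma(S)=\varepsilon\gamma(S')$.
\end{enumerate}
Moreover, every antichain of value zero is neutral.
\end{lemma}

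\begin{proof}
(a) Order each part so that its prefixes have nonnegative value. All the sets $X_1\cup\cdots\cup X_i$, $0\leq i\leq k$, are lowest prefixes of the concatenation.

(b) On the one or two parts concerned, use instead the orders in which $S$ and $S'$ are lowest. Their common value is at most zero. So $S$ and $S'$, each joined with all earlier parts, are lowest prefixes of the concatenation. Now apply (a).

(c) Let $X$ be an antichain of value zero. Listing its elements of positive value first shows that it is neutral, as in \cite[Theorem~3.1]{QL2}. If $S\subset X$ and $\alpha(S)\leq0$, list $S$ and then $X\setminus S$, each with its elements of positive value first. This shows that $S$ is exposed in $X$. By (a), complementing a set within its part negates both its $\alpha$-value and its $\gamma$-value. We may therefore assume that $\varepsilon=1$ and $\alpha(S)=\alpha(S')\leq0$, and then (b) applies.
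\end{proof}

\subsection{The chain polytope}
The \emph{chain polytope} $\mathcal C(P)$ consists of all $x\in\R^d_+$ with $x(C)\leq1$ for every chain $C$. Stanley \cite{Stanley} proved that $\vol\mathcal C(P)=e(P)/d!$. We also need the following fact, which is used in \cite{KahnKim} for $\mathcal C(P)$.

\begin{lemma}\label{lem:product}
Every convex body $K\subset\R^k_+$ contains a point $x$ with $\prod_i x_i\geq k!\,k^{-k}\vol K$.
\end{lemma}

\begin{proof}
Let $x$ maximize the product over $K$, so that $x>0$. First-order optimality gives $\sum_i y_i/x_i\leq k$ for all $y\in K$. Hence $K$ lies in a simplex of volume $k^k\prod_i x_i/k!$.
\end{proof}

\section{Upper bounds}\label{sec:upper}
Both bounds start from the usual cofactor argument (see \cite[Lemma~4.1]{QL1}). Let $\alpha$ be primitive, and let $u_1,\ldots,u_{d-1}\in\Z^d$ be a basis of the real space $\alpha^\perp$. The linear form $u\mapsto\det(u_1,\ldots,u_{d-1},u)$ is a nonzero integer multiple of $u\mapsto\alpha^\top u$. Therefore
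\begin{equation}\label{eq:cofactor}
|\alpha^\top u|\leq|\det(u_1,\ldots,u_{d-1},u)|\qquad\text{for all }u\in\R^d.
\end{equation}

\begin{proposition}\label{prop:linear}
Consider a unimodular triangulation with $n+1$ cells of a full-dimensional lattice polytope $K\subset\R^d$. Every primitive facet normal $\alpha$ of the Minkowski sum of the cells satisfies $|\alpha^\top(x-y)|\leq n+1$ for all $x,y\in K$. In particular, the coefficients of $z$ in \eqref{eq:facet} have absolute value at most $n+1$, and $H(P)\leq e(P)$ for every poset $P$.
\end{proposition}

\begin{proof}
For a convex body $K$ and $u_1,\ldots,u_d\in K-K$, one has $|\det(u_1,\ldots,u_d)|\leq d!\vol K$ (see \cite{McMullen}). We recall the reason. Let $u_1\neq0$, and let $K'$ be the projection of $K$ to $u_1^\perp$. The Steiner symmetral of $K$ in direction $u_1$ contains a double cone over $K'$ of total height $\lVert u_1\rVert_2$. So $\vol K\geq\lVert u_1\rVert_2\vol_{d-1}(K')/d$, and the claim follows by induction on $d$.

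Here $d!\vol K=n+1$, and $\alpha^\perp$ is spanned by edge vectors of cells, so \eqref{eq:cofactor} gives the first statement. For an order polytope, each unit vector is a difference of two vertices.
\end{proof}

\begin{proposition}\label{prop:upper}
Every poset $P$ on $[d]$ satisfies $H(P)\leq6^{d/2}\sqrt{e(P)}$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:cofactor} with a unit vector $u$. This gives $H(P)\leq|\det A|$ for a $d\times d$ matrix $A$ with rows $\ee_{J_i}-\ee_{I_i}$, where the $I_i$ and $J_i$ are ideals. Let $f(v)$ be the number of these $2d$ ideals, counted with multiplicity, that do not contain $v$. If $v$ is minimal, put $x_v:=f(v)$. Otherwise, choose $p(v)\prec v$ with $f(p(v))$ largest, and put $x_v:=f(v)-f(p(v))\geq0$. This is Stanley's transfer map. Along a chain, the sum of the $x_v$ is bounded by a telescoping sum, so $x/(2d)\in\mathcal C(P)$. The box with opposite corners $0$ and $x/(2d)$ lies in $\mathcal C(P)$, and hence
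\[
\textstyle\prod_v x_v\leq(2d)^d\,e(P)/d!\leq6^d e(P).
\]
For each nonminimal $v$, subtract the original column $p(v)$ of $A$ from column $v$. This is a unitriangular operation. Exactly $x_v$ of the ideals contain $p(v)$ but not $v$, so the new column $v$ has squared norm at most $x_v$. The same bound holds for minimal $v$. Hadamard's inequality gives $(\det A)^2\leq\prod_v x_v$.
\end{proof}

\section{The square-root law}\label{sec:sqrt}
We now construct a facet normal that matches Proposition~\ref{prop:upper}. Each element receives an interval in $[0,1)$, in such a way that elements with a common point form an antichain. Subsection~\ref{subsec:counters} gives an operation that gains a factor two from two objects. Subsection~\ref{subsec:sweep} repeats it at every scale, so that an element with an interval of length $x_v$ contributes a factor of about $\sqrt{dx_v}$. Subsection~\ref{subsec:normal} multiplies all these gains in one facet normal.

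\subsection{Counters}\label{subsec:counters}
Let $U$ be a finite set and $K$ a subspace of $\R^U$. Consider triples $(T,w,N)$ in which $T\subset U$, $w\in\R^U$, and $N\in\{1,2,4,\ldots\}$. Such a triple is a \emph{counter modulo $K$} if, for every integer $c$ with $|c|\leq N$, there is $S\subset T$ with $\ee_S\equiv cw\pmod K$. It remains a counter when $K$ is enlarged.

\begin{lemma}[Splitting]\label{lem:split}
Let $(T,w,N)$ and $(T',w',N')$ be counters modulo $K$ with $T\cap T'=\varnothing$ and $N\geq N'$. Put $\bar w:=(N/N')w+w'$. Then the \emph{left triple} $(T\cup T',\bar w,N')$ is a counter modulo $K$, and the \emph{right triple} $(T\cup T',w,2N)$ is a counter modulo $K+\R\bar w$.
\end{lemma}

\begin{proof}
To represent $c\bar w$ for $|c|\leq N'$, unite a subset of $T$ representing $(cN/N')w$ with a subset of $T'$ representing $cw'$. Modulo $K+\R\bar w$ we have $N'w'\equiv-Nw$, so subsets of $T'$ represent $0$ and $\pm Nw$. Every integer of absolute value at most $2N$ has the form $c_1+c_2$ with $|c_1|\leq N$ and $c_2\in\{0,\pm N\}$.
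\end{proof}

A split preserves the span of the two vectors and doubles the product of the two numbers.

\subsection{A sweep through the dyadic intervals}\label{subsec:sweep}
A \emph{dyadic interval of depth $i$} is an interval $D=[j2^{-i},(j+1)2^{-i})\subset[0,1)$ with $j\in\Z$. Fix an integer $q\geq0$, and put $\lambda(D):=q-i$.

\begin{lemma}\label{lem:sweep}
Let $U$ be partitioned into nonempty \emph{groups} $G_D$, indexed by distinct dyadic intervals. Let $K_0$ be the span of the vectors $\ee_{G_D}$, and put $A(t):=\bigcup_{D\ni t}G_D$ for $t\in[0,1)$. Then there are $r\geq0$, sets $S_i,R_i\subset U$, and positive integers $N_i$, for $i\in[r]$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\ee_{S_1},\ldots,\ee_{S_r}$ form a basis of $\R^U/K_0$;
\item $\ee_{R_i}-N_i\ee_{S_i}\in K_0+\Span\{\ee_{S_j}:j<i\}$ for every $i$;
\item for every $i$, the set $S_i\cup R_i$ lies in some $A(t)$;
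\item $2\sum_i\log N_i\geq\sum_D(|G_D|-1)(\lambda(D)-4)-2^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The initial triples.} Consider a group $G_D$ with $g$ elements. Take the binary tree on $1,\ldots,2g-1$ in which each $k<g$ has children $2k$ and $2k+1$. Identify its $g$ leaves with $G_D$, and let $B_k$ be the set of leaves of the subtree rooted at $k$. Put $b:=\lceil\log g\rceil$. For $1\leq k<g$ and $i:=\lfloor\log k\rfloor$, place the triple $(B_k,\ee_{B_{2k}},1)$ at its \emph{home} $D_k$, the image of $[2^{i-b},2^{i+1-b})$ under the increasing affine bijection $[0,1)\to D$.

Because $\ee_{B_{2k+1}}=\ee_{B_k}-\ee_{B_{2k}}$, this triple is a counter modulo any subspace containing $\ee_{B_k}$. By the same identity, $\ee_{B_k}$ is in the span of $\ee_{G_D}$ and the vectors of the triples of the proper ancestors of $k$. The homes of those triples lie entirely to the left of $D_k$. The identity also shows that the vectors of all initial triples form a basis of $\R^U/K_0$.

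The length of $D_k$ is at least $k/(4g)$ times that of $D$, and $\prod_{k<g}k/(4g)\geq12^{-(g-1)}$. So the sum $\Lambda$ of $\lambda$ over the homes of all initial triples, with multiplicity, satisfies
\begin{equation}\label{eq:Lambda}
\Lambda\geq\textstyle\sum_D(|G_D|-1)(\lambda(D)-4).
\end{equation}

\emph{The sweep.} Choose $q'\geq q$ at least as large as the depth of every home. Visit the dyadic intervals of depth at most $q'$ in depth-first order: first an interval, then everything in its left half, then everything in its right half.

On visiting an interval of depth less than $q'$, match the triples there in pairs, leaving at most one over. Replace each matched pair by the two triples of Lemma~\ref{lem:split}, placing the left triple at the left half and the right triple at the right half. Move a leftover triple, unchanged, to the left half. On visiting an interval of depth $q'$, declare the triples there \emph{finished}, in any order. At each moment, let $K$ be the span of $K_0$ and the vectors of the finished triples.

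The following properties hold throughout.
\begin{enumerate}[label=(\roman*)]
\item The vectors of the current triples, finished or not, form a basis of $\R^U/K_0$.
\item If a triple has been placed at $D$, then its vector lies in $K$ once $D$ and all its subintervals have been visited.
\item The set of a triple at $D$ lies in $A(t)$ for every $t\in D$. Distinct current triples at intersecting intervals have disjoint sets.
\end{enumerate}
Properties (i) and (ii) hold because a split preserves spans and triples move only to subintervals. Property (iii) holds initially, because two triples from one group with intersecting homes come from the same level of the tree. It persists because the two triples produced by a split go to disjoint subintervals.

We claim that, when $D$ is visited, every triple at $D$ is a counter modulo $K$. Use induction on the order of the visits. All intervals entirely to the left of $D$ have been visited by then. For a triple with home $D$, the claim therefore follows from (ii) and the second paragraph of the proof. For a leftover triple it follows by induction, and for a left triple we use (iii) and Lemma~\ref{lem:split}. For a right triple we note in addition that $\bar w\in K$ by (ii).

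\emph{The output.} Let $(T_i,w_i,N_i)$, $i\in[r]$, be the triples in the order in which they finish. The $i$-th is a counter modulo $K_0+\Span\{w_j:j<i\}$. Choose $S_i,R_i\subset T_i$ representing $w_i$ and $N_iw_i$ modulo this space. By induction, this space equals $K_0+\Span\{\ee_{S_j}:j<i\}$. So (a)--(c) follow from (i) and (iii).

Finally, $\sum_i\log N_i$ is the number of splits. The number of triples encountered at depth $j$ equals the number of initial triples whose home has depth at most $j$. Hence at least $\Lambda$ triples are encountered at depths less than $q$. There are fewer than $2^q$ intervals of these depths, and each has at most one leftover. Thus $2\sum_i\log N_i\geq\Lambda-2^q$, and \eqref{eq:Lambda} gives (d).
\end{proof}

\subsection{The facet normal}\label{subsec:normal}
We prove the lower bound for all induced subposets, as Section~\ref{sec:few} needs it in that form.

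\begin{proposition}\label{prop:lower}
For every nonempty $E\subset V$, we have $H(P)\geq2^{-12|E|}\sqrt{e(P|_E)}$.
\end{proposition}

\begin{proof}
Put $s:=|E|$ and $e:=e(P|_E)$, and choose $q$ with $s\leq2^q<2s$.

\emph{Intervals.} By Lemma~\ref{lem:product}, there is $x\in\mathcal C(P|_E)$ with $\prod_{v\in E}(sx_v)\geq e$. Let $b_v$ be the largest value of $x(C)$ over the chains $C\subset E$ with top element $v$. The interval $[b_v-x_v,b_v)\subset[0,1)$ contains a dyadic interval $D_v$ of length at least $x_v/4$. If $u\prec v$, then $b_u\leq b_v-x_v$, so $D_u$ lies entirely to the left of $D_v$. Moreover,
\[
\textstyle\sum_{v\in E}\lambda(D_v)\geq\log e-2s.
\]

\emph{Groups.} Let $n_D$ be the number of $v\in E$ with $D_v=D$. If $n_D\geq2$, choose among these elements two disjoint sets $G_D$ and $G'_D$ of size $\lfloor n_D/2\rfloor$, and put $t_D:=|G_D|-1$. Otherwise put $t_D:=0$. In either case $0\leq n_D-2t_D\leq3$. The positive values of $\lambda$ on all dyadic intervals add up to $\sum_{j=1}^q j2^{q-j}<4s$. Hence $2\sum_Dt_D\lambda(D)\geq\log e-14s$. Also $\sum_Dt_D\leq s/2$. Lemma~\ref{lem:sweep}, applied to the groups $G_D$, now gives $S_i,R_i,N_i$ with
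\begin{equation}\label{eq:gain}
\textstyle\prod_{i=1}^rN_i^2\geq2^{-11s}\sqrt e.
\end{equation}
If $r=0$, we are done because $H(P)\geq1$. Otherwise, fix bijections $G_D\to G'_D$, and let $S_i'$, $R_i'$, and $A'(t)$ be the images of $S_i$, $R_i$, and $A(t)$.

\emph{The vector.} Let $\alpha$ vanish outside the groups and have value zero on every $G_D$ and $G'_D$. By Lemma~\ref{lem:sweep}(a), we may prescribe the values of $S_1,S_1',S_2,S_2',\ldots$ freely, and they determine $\alpha$. We prescribe them in this order by
\begin{equation}\label{eq:recurrence}
\alpha(S_1)=1,\qquad\alpha(S'_i)=\pm\alpha(R_i),\qquad\alpha(S_{i+1})=\pm\alpha(R'_i).
\end{equation}
By Lemma~\ref{lem:sweep}(b), $\alpha(R_i)=N_i\alpha(S_i)+\rho_i$, where $\rho_i$ depends only on values prescribed before $\alpha(S_i)$, and $\rho_1=0$. Choose the sign of $\alpha(S_i)$ so that $\rho_i\alpha(S_i)\geq0$. Then $|\alpha(R_i)|\geq N_i|\alpha(S_i)|$. Choose the signs for the primed sets in the same way. It follows that $|\alpha(R'_r)|\geq\prod_iN_i^2$.

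\emph{It is a facet normal.} Suppose that $E$ is partitioned so that, in each part $X$, the intervals $D_v$, $v\in X$, have a common point $\theta_X$. Then the parts are antichains. List them by increasing $\theta_X$. Insert each $v\notin E$ as a singleton directly after the last part that contains an element below $v$, or at the start if there is no such part. List the singletons inserted at one place in the order of a linear extension. By transitivity, the result is an ordered partition of $V$.

Let $\gamma\in L(\alpha)$. First take as parts the groups and the remaining singletons. They are antichains of value zero, so Lemma~\ref{lem:neutral}(a) shows that $\gamma$ has value zero on all of them. Next, for any $t$ and $t'$, merge the groups in $A(t)$ into one part and those in $A'(t')$ into another. By Lemmas~\ref{lem:sweep}(c) and~\ref{lem:neutral}(c), $\gamma$ satisfies the last two equations of \eqref{eq:recurrence}, with the same signs. These conditions determine $\gamma$ from $\gamma(S_1)$, so $\gamma=\gamma(S_1)\alpha$.

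Apply Lemma~\ref{lem:ratio} with $u=\ee_{S_1}$ and $w=\pm\ee_{R'_r}$. It gives $H(P)\geq s^{-1}\prod_iN_i^2$. The proposition follows from \eqref{eq:gain} and $s\leq2^s$.
\end{proof}

\begin{theorem}[Square-root law]\label{thm:sqrt}
Every poset $P$ on $[d]$ satisfies
\[
2^{-12d}\sqrt{e(P)}\leq H(P)\leq6^{d/2}\sqrt{e(P)}.
\]
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:upper} with Proposition~\ref{prop:lower} for $E=V$.
\end{proof}

\begin{example}
The following values hold up to factors $2^{O(d)}$. For an antichain, $H(P)$ is $d^{d/2}$. For $k\geq2$ disjoint chains of equal length, whose order polytope is a product of $k$ simplices, $e(P)$ is $k^d$, so $H(P)$ is $k^{d/2}$. Here the bound of \cite[Theorem~4.6]{QL1} is $d^{\Omega(d)}$ even for fixed $k$. For the product of two chains with $\sqrt d$ elements each, the hook-length formula shows that $e(P)$ is $d^{d/2}$, so $H(P)$ is $d^{d/4}$.
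\end{example}

\section{Posets with few linear extensions}\label{sec:few}
We now remove the dependence on $d$ from the lower bound, at the price of a smaller exponent. Subsection~\ref{subsec:stars} bounds $e(P)$ in terms of $H(P)$ and $\ell(P)$. Subsection~\ref{subsec:ell} bounds $\ell(P)$ in terms of $H(P)$. Subsection~\ref{subsec:poly} combines the two bounds. In all constructions below, unspecified entries of $\alpha$ are zero, and Lemma~\ref{lem:neutral} is applied to the given runs and the remaining singletons. We use the following standard covering fact twice.

\begin{lemma}\label{lem:cover}
Give the entries of a sequence nonnegative weights. Every family of runs has a subfamily of disjoint runs that contains at least half the weight of the union of the family.
\end{lemma}

\begin{proof}
Take a minimal subfamily with the same union, and number its runs from left to right. The odd-numbered runs are disjoint, and so are the even-numbered ones.
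\end{proof}

\subsection{Interleaving with a longest chain}\label{subsec:stars}
A \emph{star of size $m\geq1$} is a run $(y,c_0,\ldots,c_m)$ whose \emph{center} $y$ is incomparable with every $c_j$. The next lemma multiplies the sizes of stars. It is related to the product construction of \cite[Section~4.4]{QL1}, but it needs no isolated elements.

\begin{lemma}\label{lem:stars}
Suppose that some disjoint runs of a linear extension of $P$ contain $k\geq1$ disjoint stars, each within one run, of sizes $m_1,\ldots,m_k$. Suppose that each run begins with one of the stars. Suppose also that the last element of each run lies in none of the stars and is incomparable with all other elements of that run, except possibly the first. Then $H(P)\geq\frac13\prod_im_i$.
\end{lemma}

\begin{proof}
Number the stars $(y_i,c_{i,0},\ldots,c_{i,m_i})$ from left to right, and put $u_i:=\prod_{j>i}m_j$ for $0\leq i\leq k$. Set $\alpha(y_i):=u_i$, and $\alpha(c_{i,j}):=-u_i$ for $j\geq1$. If star $i$ begins a run, set $\alpha(c_{i,0}):=u_{i-1}-u_0$. Choose the entry of the last element $f$ of each run $X$ so that $\alpha(X)=0$. Let $I_{i,j}$ consist of the elements of the run up to and including $c_{i,j}$, with $y_i$ omitted, and put $J_i:=I_{i,m_i}$. Then
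\[
\alpha(I_{i,j})=(m_i-j)u_i-u_0.
\]

In the given order of the run $X$ containing star $i$, every prefix that avoids $f$ and all later stars has value at least $u_i-u_0=\alpha(J_i+y_i)$. If star $i$ is the last in $X$, this bound equals $\alpha(X-f)=-\alpha(f)$. We may move $f$ to any place after the first element, and all prefixes containing $f$ then have nonnegative value. Moving it to the second place shows that $X$ is neutral. We use three kinds of orders of $X$.
\begin{enumerate}[label=(\roman*)]
\item For $1\leq j\leq m_i$, move $y_i$ to just before $c_{i,j}$ and $f$ to just after $c_{i,j}$. Then $I_{i,j-1}$ and $I_{i,j}+y_i$ are lowest. If $j=1$ and star $i-1$ lies in $X$, so is $J_{i-1}+y_{i-1}$.
\item Keep the given order. If star $i$ is the last in $X$, then $J_i+y_i$ and $X-f$ are lowest.
\item Move every center to the end of its star. Then all sets $J_i$ in $X$ are lowest, with value $-u_0$.
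\end{enumerate}

Let $\gamma\in L(\alpha)$, and apply Lemma~\ref{lem:neutral}(b). By (i), $\gamma(c_{i,j})=-\gamma(y_i)$ for $j\geq1$. For $i\geq2$, (i) and (ii) give $\gamma(J_{i-1}+y_{i-1})=\gamma(I_{i,0})$, and (iii) gives $\gamma(J_{i-1})=\gamma(J_i)$. Both equations hold whether or not the two stars share a run. Subtracting them gives $\gamma(y_{i-1})=m_i\gamma(y_i)$.

Now let $X$ be the first run, with last star $r$ and last element $f$. By Lemma~\ref{lem:neutral}(a), (ii), and (iii), we have $0=\gamma(X)=\gamma(J_1)+\gamma(y_r)+\gamma(f)$. Also $\gamma(J_1)=\gamma(c_{1,0})-m_1\gamma(y_1)$. Hence
\[
\gamma(c_{1,0})+\gamma(y_r)+\gamma(f)=u_0\,\gamma(y_k),
\]
and Lemma~\ref{lem:ratio} gives $H(P)\geq u_0/3$.
\end{proof}

\begin{proposition}\label{prop:interleave}
If every element of $P$ is incomparable with at least two others, then $e(P)\leq2^{30\ell(P)}(3H(P))^6$.
\end{proposition}

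\begin{proof}
Write $H:=H(P)$ and $\ell:=\ell(P)\geq1$. Let $c_1\prec\cdots\prec c_{d-\ell}$ be a longest chain, and let $E$ be its complement. Some order $(y_1,\ldots,y_\ell)$ of $E$ is induced by $\omega\geq e(P)/e(P|_E)$ linear extensions of $P$. By Proposition~\ref{prop:lower},
\begin{equation}\label{eq:omega}
e(P)\leq2^{24\ell}H^2\omega.
\end{equation}

\emph{Independent ranges.} Record such a linear extension by the numbers $p_i$ of chain elements preceding $y_i$. The possible records are the integer sequences $p_1\leq\cdots\leq p_\ell$ with $a_i\leq p_i\leq b_i$, where $a_i$ counts the chain elements below $y_i$ and $b_i$ counts those not above $y_i$. With $p_0:=0$, put $x_i:=p_i-\max\{p_{i-1},a_i\}$. Then $p_i=\max_{j\leq i}(a_j+x_j+\cdots+x_i)$. So the records correspond bijectively to the integer points of
\[
Q:=\{x\in\R^\ell_+:\ a_j+x_j+\cdots+x_i\leq b_i\text{ for all }j\leq i\}.
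\]
The body $Q+[0,1]^\ell$ has volume at least $\omega$. Apply Lemma~\ref{lem:product} to it, and round down the resulting point of $Q$. This gives an integer point $x\in Q$ with $\prod_i(x_i+1)\geq6^{-\ell}\omega$. Let $p$ be its record, and put $C_i:=\{c_t:p_i-x_i<t\leq p_i\}$. These are disjoint intervals of the chain, in increasing order. Replacing each $p_i$ by any integer in $[p_i-x_i,p_i]$ gives a record again. In particular, $y_i$ is incomparable with every element of $C_i$.

\emph{Choosing a direction.} Let $C_i^+$ consist of the elements of $C_i$ that are incomparable with some $y_j$, $j>i$. Define $C_i^-$ likewise with $j<i$. By transitivity, $C_i^+$ is a final segment of $C_i$ and $C_i^-$ is an initial segment. By hypothesis, they cover $C_i$. So $(|C_i^+|+1)(|C_i^-|+1)\geq x_i+1$. After reversing $P$ if necessary, we have
\begin{equation}\label{eq:direction}
\textstyle\prod_i(|C_i^+|+1)^2\geq6^{-\ell}\omega.
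\end{equation}

\emph{Stars.} Take the linear extension with record $(p_i-|C_i^+|)_i$. If $|C_i^+|\geq2$, then $y_i$ followed by $C_i^+$ is a star of size $m_i:=|C_i^+|-1$. Put weight $\log m_i$ on the first element $c$ of $C_i^+$. Let $f\in E$ be the first element after $c$ that is incomparable with $c$; it exists by the definition of $C_i^+$. The elements between $c$ and $f$ lie above $c$, so they too are incomparable with $f$. Associate with the star the run from $y_i$ to $f$.

Lemma~\ref{lem:cover} selects disjoint runs of this kind with at least half the total weight. If such a run contains the weighted element of a star, it contains the whole star before its last element, because both ends of the run lie in $E$. Lemma~\ref{lem:stars} therefore gives $\prod m_i\leq(3H)^2$, where the product is over all the stars. Hence $\prod_{i=1}^\ell(|C_i^+|+1)\leq3^\ell(3H)^2$. By \eqref{eq:direction}, $\omega\leq54^\ell(3H)^4$, and \eqref{eq:omega} completes the proof.
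\end{proof}

\subsection{Bounding the distance to a chain}\label{subsec:ell}
Throughout this subsection, $\eta:=\log(4H(P))\geq2$. A \emph{pair} is a run of two incomparable elements. A run is \emph{rich} if it contains two incomparable elements, each of which is incomparable with a further element of the run. A \emph{floating run} is a run with a distinguished first or last element, its \emph{float}, that is incomparable with all its other elements. It \emph{carries} the pairs that lie in it and avoid the float. A floating run that carries a pair is rich.

\begin{lemma}\label{lem:rich}
A linear extension of $P$ has at most $\eta$ disjoint rich runs.
\end{lemma}

\begin{proof}
We first show that a rich run $X$ has an order-convex subset of one of two types: an antichain $\{v_1,v_2,v_3\}$, or a set with a linear extension $(v_1,v_2,v_3,v_4)$ in which $v_j\parallel v_{j+1}$ for $j=1,2,3$.

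Suppose that $X$ has no three-element antichain. By Dilworth's theorem, it splits into chains $A$ and $B$. Let $a\in A$ and $b\in B$ witness that $X$ is rich. The elements of a chain that are incomparable with a given element form an interval of that chain. So $a$ has a neighbor $a'$ in $A$ with $a'\parallel b$, and $b$ has a neighbor $b'$ in $B$ with $b'\parallel a$. An element of $A$ above both $a$ and $a'$ is below neither $b$ nor $b'$. This and the three symmetric statements show that $\{a,a',b,b'\}$ is order-convex. If $a'\prec a$ and $b\prec b'$, take the order $(a',b,a,b')$. If $a\prec a'$ and $b'\prec b$, take $(b',a,b,a')$. In the other cases $a'\parallel b'$, and we alternate between the two chains.

Now let $r\geq2$ disjoint rich runs be given. After reordering within them, we may assume that the $r$ convex subsets are themselves runs, and we use these as parts. On the $i$-th subset, with elements $v^i_j$, let $\alpha$ be $2^i(-1,2,-1)$ or $2^i(-1,1,-1,1)$, according to the type.

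For the first type, the subset is neutral, and $\{v_1\}$, $\{v_3\}$, and $\{v_1,v_3\}$ are exposed in it. For the second type, the order $(v_2,v_1,v_4,v_3)$ shows neutrality and ties $\varnothing$ to $\{v_1,v_2\}$. The order $(v_1,v_2,v_3,v_4)$ ties $\{v_1\}$ to $\{v_1,v_2,v_3\}$, and the order $(v_1,v_3,v_2,v_4)$ exposes $\{v_1,v_3\}$. In both cases, Lemma~\ref{lem:neutral}(b) gives
\[
\gamma(v^i_1)=\gamma(v^i_3)=\gamma(v^{i-1}_1)+\gamma(v^{i-1}_3)\qquad(\gamma\in L(\alpha),\ 2\leq i\leq r).
\]
Thus $\gamma(v_1^r)=2^{r-2}\gamma(\{v^1_1,v^1_3\})$. By Lemma~\ref{lem:ratio}, $H(P)\geq2^{r-2}$, that is, $r\leq\eta$.
\end{proof}

In the next two results, we fix a linear extension of $P$ and a system of disjoint pairs in it. Only these pairs are counted.

\begin{lemma}\label{lem:classes}
If a family of disjoint floating runs is divided into two classes, then one of the classes carries at most $5\eta$ pairs.
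\end{lemma}

\begin{proof}
Suppose not. At most $\eta$ of the runs carry a pair, by Lemma~\ref{lem:rich}. In each run, collect successive carried pairs into \emph{batches} of three, leaving at most two over. Each class then has at least $r:=\lfloor\eta\rfloor+1$ batches. In each class, keep $r$ batches, numbered from left to right, and discard the runs without a kept batch. Put $W:=2^r$.

\emph{The first class.} In batch $i$, let $g_i$ be an element of the first pair, and let $\{a_i,b_i\}$ be the second pair. Let $I_i$ be the set of non-float elements of the run that precede the second pair. Set $\alpha(a_i)=\alpha(b_i):=-2^i$. Set $\alpha(g_i):=-iW$ if batch $i$ is the first kept batch of its run, and $\alpha(g_i):=2^i-W$ otherwise. Then $\alpha(I_i)=-iW$. Choose the entry of the float $f$ of each run $X$ so that $\alpha(X)=0$.

All entries on $X-f$ are nonpositive. So every ideal $I$ of $P|_{X-f}$ is exposed in $X$: list $I$, then $f$, then the rest. Taking $I=\varnothing$ shows that $X$ is neutral.

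\emph{The second class.} In each run, give the float the entry $W$ and the first non-float element the entry $-W$. In batch $i$, give the second pair the entries $\pm iW$ and the third pair the entries $\pm(iW+2^{i+1})$. Let $J_i$ consist of the non-float elements of the run that precede the second pair, together with the negative element of that pair. Define $J'_i$ likewise for the third pair, and let $f_i$ be the float of the run.

Listing the float first, and the positive element first in each of these pairs, shows that the run is neutral. Reversing just one of the pairs in this order exposes $J_i+f_i$ or $J'_i+f_i$. Moving the float to the end as well exposes $J_i$ or $J'_i$.

\emph{Ties between the classes.} For $i<r$, compare the following exposed sets of equal value.
\[
\begin{array}{c|c|c}
\text{second class}&\text{first class}&\text{value}\\\hline
J_i+f_i&I_i&-iW\\
J'_i+f_i&I_i+a_i+b_i&-iW-2^{i+1}\\
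J_i&I_{i+1}&-(i+1)W\\
J'_i&I_{i+1}+a_{i+1},\ \ I_{i+1}+b_{i+1}&-(i+1)W-2^{i+1}
\end{array}
\]
By Lemma~\ref{lem:neutral}(b), every $\gamma\in L(\alpha)$ satisfies
\[
\gamma(a_{i+1})=\gamma(b_{i+1})=\gamma(J'_i)-\gamma(J_i)=\gamma(a_i)+\gamma(b_i).
\]
As before, Lemma~\ref{lem:ratio} gives $H(P)\geq2^{r-2}$. This contradicts $r>\eta$.
\end{proof}

\begin{corollary}\label{cor:floats}
\begin{enumerate}[label=(\alph*)]
\item In a family of disjoint floating runs, the runs other than one carrying the most pairs carry at most $10\eta$ pairs in total.
\item If two elements outside a run $Y$ are each incomparable with all of $Y$, then $Y$ contains at most $11\eta$ pairs.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let the runs carry $k_1\geq k_2\geq\cdots$ pairs, and assign them alternately to two classes. Each class carries at least $(k_2+k_3+\cdots)/2$ pairs. Apply Lemma~\ref{lem:classes}.

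(b) Let $f_1,f_2,\ldots$ list, in an order respecting $P$, all elements outside $Y$ that are incomparable with all of $Y$. Let $A$ and $B$ be the sets of elements outside $Y$ that lie below, respectively above, some element of $Y$. Because $Y$ is order-convex, $A$ is an ideal, $B$ is upward closed, and they are disjoint. So there is a linear extension of the form $A,f_1,Y,f_2,f_3,\ldots,B$, with $Y$ in its given order. If $Y$ contains $k$ pairs, cut it so as to obtain two floating runs, with floats $f_1$ and $f_2$, each carrying at least $\lfloor k/2\rfloor$ pairs. Lemma~\ref{lem:classes} gives $k\leq10\eta+1\leq11\eta$.
\end{proof}

\begin{lemma}\label{lem:carry}
Let $Q$ be a poset in which every element is incomparable with at least two others. Let $\sigma$ be a linear extension of $Q$ with at most $\eta$ disjoint rich runs. Given $k$ disjoint pairs of $\sigma$, some family of disjoint floating runs carries at least $k/2-4\eta$ of them.
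\end{lemma}

\begin{proof}
Call a given pair \emph{bare} if no floating run carries it. Consider a bare pair $\{a,b\}$. On at least one side of the pair there is an element incomparable with $a$. Let $f_a$ be the nearest one on that side. The elements between the pair and $f_a$ are comparable with $a$, so by transitivity they are incomparable with $f_a$. With $f_a$ they form a floating run, and so they include no bare pair. Define $f_b$ likewise.

The smallest run containing $a,b,f_a,f_b$ is rich, and it does not extend beyond the neighboring bare pair on either side. Taking every third bare pair gives disjoint rich runs. Hence at most $3\eta$ pairs are bare.

Put weight one on the first element of each given pair that is not bare. Apply Lemma~\ref{lem:cover} to the floating runs that carry a given pair. We obtain disjoint floating runs of total weight at least $(k-3\eta)/2$. They are rich, so there are at most $\eta$ of them. Each carries all but at most two of the pairs whose first element it contains. Together they carry at least $(k-3\eta)/2-2\eta$ pairs.
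\end{proof}

\begin{proposition}\label{prop:ell}
If every element of $P$ is incomparable with at least three others, then $\ell(P)\leq344\eta$.
\end{proposition}

\begin{proof}
Partition $V$ by height into $d-\ell(P)$ antichains, and list them one after another. Pairing elements within the antichains gives a linear extension $\sigma$ with $k\geq\ell(P)/2$ disjoint pairs. By Lemmas~\ref{lem:rich} and~\ref{lem:carry} and Corollary~\ref{cor:floats}(a), a single floating run $X$, with float $f$, carries $k'\geq k/2-14\eta$ pairs; if this bound is not positive, we are done. From now on, count only these $k'$ pairs.

Delete $f$ from $P$ and from $\sigma$. Every remaining element is still incomparable with at least two others. Disjoint rich runs of the shortened sequence extend to disjoint rich runs of $\sigma$. So Lemma~\ref{lem:carry} gives disjoint floating runs of the shortened sequence that carry at least $k'/2-4\eta$ pairs. With at most one exception, they are runs of $\sigma$. By Corollary~\ref{cor:floats}(a), after at most two of them are set aside, the rest carry at most $10\eta$ pairs.

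Let $X'$ be a run that was set aside, with float $f'\neq f$. The smallest run of $\sigma$ containing the pairs carried by $X'$ lies in both $X-f$ and $X'-f'$. By Corollary~\ref{cor:floats}(b), $X'$ carries at most $11\eta$ pairs. Thus $k'/2-4\eta\leq32\eta$. This gives $k'\leq72\eta$, then $k\leq172\eta$, and finally $\ell(P)\leq344\eta$.
\end{proof}

\subsection{Polynomial equivalence and its threshold}\label{subsec:poly}

\begin{theorem}[Polynomial equivalence]\label{thm:poly}
There is an absolute constant $c>0$ with the following property. If every element of a poset $P$ is incomparable with at least three others, then
\[
\tfrac14\,e(P)^c\leq H(P)\leq e(P).
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:linear}. By Propositions~\ref{prop:interleave} and~\ref{prop:ell}, we have $\log e(P)\leq30\ell(P)+6\eta\leq10326\log(4H(P))$. So we may take $c=1/10326$.
\end{proof}

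We have not tried to optimize $c$. The exponent one in the upper bound cannot be lowered: for fixed $\ell\geq3$, a chain with $\ell$ isolated elements has $e(P)\leq d^\ell$ and $H(P)=\Theta(d^{\ell-1})$, by \cite[Section~4.4]{QL1}. Our last result shows that two incomparable elements do not suffice in Theorem~\ref{thm:poly}. It also shows that an exponential factor is unavoidable in the lower bound of Theorem~\ref{thm:sqrt}.

\begin{proposition}\label{prop:two}
Let $Q$ be the ordinal sum of the antichains $\{a_1,b_1\},\ldots,\{a_m,b_m\}$, where $m\geq1$, and let $P$ consist of $Q$ and an isolated element $y$. Every element of $P$ is incomparable with at least two others, and $e(P)=(2m+1)2^m$, but $H(P)\leq12m$.
\end{proposition}

\begin{proof}
Only the last claim needs proof. Let $\alpha$ be a primitive facet normal with $\lVert\alpha\rVert_\infty>2$. Because $P$ is isomorphic to its reverse, we may assume that $Y:=\alpha_y\geq0$.

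\emph{Diamonds.} Let $I_i$ be the union of the first $i$ antichains, and put $s_i:=\alpha(I_i)$ for $0\leq i\leq m$. The $i$-th \emph{diamond} has bottom $I_{i-1}$, top $I_i$, and \emph{sides} $I_{i-1}+a_i$ and $I_{i-1}+b_i$. A function $g$ on the $3m+1$ ideals of $Q$ has the form $g(I)=g(\varnothing)+\gamma(I)$ for a vector $\gamma$ if and only if it satisfies the equation of each diamond,
\[
g(I_{i-1})+g(I_i)=g(I_{i-1}+a_i)+g(I_{i-1}+b_i).
\]

Put $\mu:=\min_is_i$ and $r_i:=\min\{\mu+Y,s_0,\ldots,s_i\}$, so that $\mu\leq r_m\leq\cdots\leq r_0\leq\mu+Y$. Call an ideal $I$ of $Q$ \emph{active} if $I$ or $I+y$ is exposed. We claim that
\begin{equation}\label{eq:active}
\alpha(I)\leq r_i\quad\text{for every active }I\supset I_i.
\end{equation}
Indeed, every linear extension of $P$ has a prefix of value at most $\mu+Y$. If $I+y$ is lowest, this gives $\alpha(I)\leq\mu$. If $I$ is lowest, it gives $\alpha(I)\leq\mu+Y$, and $I_0,\ldots,I_i$ are prefixes of the same extension.

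Each diamond has an active side, since otherwise $\ee_{a_i}-\ee_{b_i}\in L(\alpha)=\R\alpha$. Suppose that both sides of diamond $i$ are active, with values $t$ and $t'$. Then $t,t'\leq r_{i-1}\leq s_{i-1}$ by \eqref{eq:active}. As $s_i=t+t'-s_{i-1}$, we get
\[
s_i=r_i\leq t,t'\leq r_{i-1}.
\]
Call such a diamond \emph{tight} if $s_{i-1}=r_{i-1}$. Otherwise call its bottom $I_{i-1}$ \emph{loose}. A loose ideal $I_j$ has $s_j>r_j$. Hence it is neither active nor the top of a diamond with two active sides. Call the active sides and the non-loose ideals $I_j$ \emph{pinned}, and let $\Pi$ be the set of their values. All active ideals are pinned, as are all four ideals of a tight diamond, and $\mu\in\Pi$.

\emph{Perturbations.} Let $\varphi:\R\to\R$ be such that $g(I):=\varphi(\alpha(I))$, defined on the pinned ideals, satisfies the equations of the tight diamonds. Use the equations of the other diamonds to extend $g$, first to the loose ideals and then to the inactive sides. This gives a vector $\gamma^\varphi$, which we complete by $\gamma^\varphi_y:=0$. Each of its entries is a sum of at most two differences $\varphi(t)-\varphi(t')$ with $t,t'\in\Pi$. If $\varphi$ is the identity, then $\gamma^\varphi$ agrees with $\alpha$ on $Q$.

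Two tied sets meet $Q$ in active ideals whose values differ by $0$ or $\pm Y$. So $\gamma^\varphi\in L(\alpha)=\R\alpha$, provided that $\varphi(t)=\varphi(t+Y)$ whenever $t,t+Y\in\Pi$.

\emph{No long gaps.} Suppose that two consecutive elements of $\Pi$ differ by more than $Y$. Let $\varphi$ jump from $0$ to $1$ in this gap and be constant elsewhere. It is constant on the values of each tight diamond, because these lie in $\Pi\cap[\mu,\mu+Y]$. So $\gamma^\varphi$ is a nonzero integer vector in $\R\alpha$ with $\lVert\gamma^\varphi\rVert_\infty\leq2$, contrary to the choice of $\alpha$. Hence $\Pi$ has diameter at most $3mY$, and $\lVert\alpha\rVert_\infty\leq6mY$. In particular, $Y>0$.

\emph{The size of $Y$.} We choose a $Y$-periodic function $\varphi$. If some $r_j$ lies strictly between $\mu$ and $\mu+Y$, let $\varphi$ take the values $0,1,0$ at $\mu,r_j,\mu+Y$ and be affine in between. It is then affine on every $[r_i,r_{i-1}]$. Otherwise, each $[r_i,r_{i-1}]$ is a point or all of $[\mu,\mu+Y]$, and we take $\varphi(t):=\sin(2\pi(t-\mu)/Y)$.

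In both cases the equations of the tight diamonds hold, so $\gamma^\varphi\in\R\alpha$. Since $\gamma^\varphi_y=0\neq\alpha_y$, we have $\gamma^\varphi=0$. Thus $\varphi$ is constant on $\Pi$, with value $\varphi(\mu)=0$. It follows that $\Pi\subset\mu+\frac Y2\Z$, so $2\alpha/Y$ is an integer vector. Because $\alpha$ is primitive, $Y\leq2$. Hence $\lVert\alpha\rVert_\infty\leq12m$.
\end{proof}

\begin{remark}[Open problems]
Theorems~\ref{thm:sqrt} and~\ref{thm:poly} determine $\log(4H(P))$ up to an absolute constant factor, except when $e(P)=2^{O(d)}$ and some element is incomparable with at most two others. Proposition~\ref{prop:two} shows that $e(P)$ is not the right parameter for all of these remaining posets, and we do not know what replaces it. We also do not know the best exponent in the lower bound of Theorem~\ref{thm:poly}; antichains show that it is at most $1/2$. Finally, it would be interesting to estimate the number of facets of $\D$ for every poset with comparable precision.
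\end{remark}

\end{document}
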